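\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\oV}{\overline{\mathbf{V}}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\bLambda}{{\boldsymbol\Lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SUCB}{\textsc{SpectralUCB}}
\newcommand{\SE}{\textsc{SpectralEliminator}}

\title{A Short Regret Proof for Spectral Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
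\maketitle

\begin{abstract}
Spectral bandits model online recommendation when the payoffs vary slowly along
a graph. The main theorem of Valko, Munos, Kveton, and Koc\'ak bounds the regret
of \SUCB{} by $\tilde O(d\sqrt T)$, where $d$ is an \emph{effective dimension}.
We give a short and self-contained proof of this theorem. Each observation
changes the squared least-squares error by a convex combination of two scalar
terms, so convexity of the exponential gives the confidence ellipsoid directly.
This replaces the self-normalized vector inequality, the Gaussian mixture over
parameters that proves it, and the separate treatment of the bias. The algorithm
and the assumptions are unchanged, and the bound improves by a factor of
$\sqrt2$. We also recover the guarantee for \SE{}, without its factor
$\sqrt{\log_2T}$.
\end{abstract}

\section{Introduction}

\emph{A spectral bandit} is a bandit whose arms sit on the nodes of a graph, with
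adjacent arms having close mean payoffs. The model was introduced by
\citet{valko2014} for recommendation problems with more items than rounds. Their
main result, Theorem~1, says that the regret of \SUCB{} is governed by an
effective dimension $d$, which can be far below the number of nodes $N$.

The proof of this result has four layers. It imports the self-normalized
inequality of \citet{abbasi2011}, which comes from integrating a family of
supermartingales over $\R^N$. It then bounds the regularization bias to obtain a
confidence ellipsoid. Next, it imports a potential lemma for the truncated
confidence widths. Finally, it bounds a determinant through an extremal argument
and a perturbation of eigenvalues.

In this paper, we work with one number per round, the \emph{leverage}
$h_t\in[0,1)$ of the newest observation. Let $Z_t$ be the squared error of the
estimate in the norm of the design matrix, $e_t$ the prediction error on the
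pulled arm, and $\eps_t$ the noise. Expanding a square gives
\[
Z_{t+1}-Z_t \;=\; h_t\,\eps_t^2+(1-h_t)\,(2e_t\eps_t-e_t^2).
\]
Our observation is that the right-hand side is a \emph{convex combination} of two
terms whose exponential moments are bounded by constants, however large $e_t$
is. Consequently, $Z_t$ grows at most in proportion to $\sum_t h_t$, with high
probability. The squared regret of round $t$ is also at most a multiple of $h_t$,
and Hadamard's inequality bounds $\sum_th_t$ in terms of $d$. These three facts
make up the whole proof.

\section{Setting}

Let $\bLambda=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ with
$0<\lambda=\lambda_1\le\dots\le\lambda_N$, and let $A\subset\R^N$ be a set of $K$
arms with $\|\bx\|_2\le1$ for all $\bx\in A$. For a graph with Laplacian
$\bQ\bLambda_{\mathcal L}\bQ^\top$, the arms are the rows of $\bQ$ and
$\bLambda=\bLambda_{\mathcal L}+\lambda\bI$. We treat the general case. We write
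$|\bM|$ for the determinant and $\|\bx\|_\bM^2=\bx^\top\bM\bx$.

In round $t\le T$, the learner pulls $\bx_t\in A$ and sees
$r_t=\bx_t^\top\balpha^*+\eps_t$. The unknown parameter satisfies
\[
\|\balpha^*\|_\bLambda\le C
\qquad\text{and}\qquad
\bx^\top\balpha^*\in[-1,1]\quad\text{for all }\bx\in A .
\]
There is a filtration $(\cF_t)$ such that $\bx_t$ is $\cF_{t-1}$-measurable and
$\eps_t$ is $\cF_t$-measurable. The noise is $R$-sub-Gaussian, that is, with
$\E_t=\E[\,\cdot\mid\cF_{t-1}]$:
\begin{equation}\label{eq:subg}
\E_t\exp(\theta\eps_t)\le\exp(\theta^2R^2/2)\qquad\text{for all }\theta\in\R .
\end{equation}
Let $\bx_*$ be an arm with the largest mean. The regret of round $t$ is
$\rho_t=(\bx_*-\bx_t)^\top\balpha^*\in[0,2]$, and the cumulative regret is
$R_T=\sum_{t=1}^T\rho_t$. Throughout, $\delta\in(0,1)$ and
$L=\log(1+T/\lambda)$.

\section{Related Work}

The standard analysis of optimistic linear bandits is that of
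\citet{abbasi2011}; see \citet[Chapters~19 and~20]{lattimore2020} for a
streamlined account. It underlies both \citet{valko2014} and the journal version
by \citet{kocak2020}. \citet{flynn2023} obtain tighter confidence sets from
adaptive Gaussian mixtures, and \citet{ziemann2024} rederives the self-normalized
inequality by a PAC-Bayesian argument. All of these proofs average over a
multivariate distribution.

Closest to ours are the analyses that follow the least-squares error one step at
a time. Such recursions go back at least to \citet{lai1982} and are central to
online regression \citep{azoury2001}. \citet{dani2008} brought them to bandits,
and \citet{zhou2021} refined their argument. These two works assume bounded
noise and control the cross term $e_t\eps_t$ by Freedman's inequality, together
with an induction showing that the past errors were small.
\citet{martinez2025} build a supermartingale whose compensator is a sum of
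leverages, as ours is, from an inequality of Pinelis for the hyperbolic cosine of
a norm. In these three works, the squared radius contains the \emph{product} of
the dimension term and $\log(1/\delta)$. The radius of \SUCB{} allows only for
their \emph{sum}, so their bounds do not give the theorem.

More recently, \citet{janz2026} proves Bennett inequalities for bounded
increments through a one-step estimate. \citet{chen2026} study scale-invariant
self-normalized bounds through their link with online regression, and bound an
exponential moment of the squared self-normalized sum in dimension one.

The recursion and the use of leverages are therefore not ours. Neither are the
ingredients of Lemma~\ref{lem:lev}. The comparison of leverages with a
log-determinant is in \citet{lai1982}, Hadamard's inequality is used in the same
way for Gaussian channels \citep[Chapter~9]{cover2006}, and the split of the
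spectrum at $d$ is from \citet{valko2014}. Our contribution is the convexity
step, which removes the need to control $e_t$, and the short proof that results.

\section{Spectral Bandits}

We recall the definition and the two algorithms of \citet{valko2014}. Both
algorithms use regularized least squares:
\begin{equation}\label{eq:rls}
\bV_t=\bLambda+\sum_{s<t}\bx_s\bx_s^\top,
\qquad
\hat\balpha_t=\bV_t^{-1}\sum_{s<t}r_s\bx_s .
\end{equation}

\subsection{Effective dimension}

\begin{definition}\label{def:d}
The \textbf{effective dimension} is
$d=\max\{k\in\{1,\dots,N\}:(k-1)\lambda_k\le T/L\}$.
\end{definition}

\subsection{\SUCB}

In round $t$, \SUCB{} pulls an arm that maximizes
\[
\bx^\top\hat\balpha_t+c\,\|\bx\|_{\bV_t^{-1}},
\qquad\text{where}\quad c=2R\sqrt{dL+2\log(1/\delta)}+C .
\]

\begin{theorem}\label{thm:ucb}
With probability at least $1-\delta$, \SUCB{} satisfies
\[
R_T\le\sqrt{8(1+c^2)\,dTL}.
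\]
\end{theorem}

Since $1+c^2\le(1+c)^2$, this implies, with a factor of $\sqrt2$ to spare, the
bound in Theorem~1 of \citet{valko2014}:
\[
R_T\le\Big[4R\sqrt{d\log(1+T/\lambda)+2\log(1/\delta)}+2C+2\Big]
\sqrt{4dT\log(1+T/\lambda)} .
\]

\subsection{\SE}

\SE{} runs in $J=1+\lfloor\log_2T\rfloor$ phases. Phase $j$ consists of the rounds
$2^{j-1},\dots,\min(2^j-1,T)$ and has an active set $A_j$, with $A_1=A$. The sums
in \eqref{eq:rls} restart in every phase. Within a phase, the algorithm pulls the
active arm with the largest width $\|\bx\|_{\bV_t^{-1}}$, breaking ties by a
fixed rule. Let $\oV_j$ and $\bar\balpha_j$ be the matrix and the estimate at the
end of phase $j$. Then $A_{j+1}$ consists of those $\bx\in A_j$ for which
\[
\bx^\top\bar\balpha_j+\beta\|\bx\|_{\oV_j^{-1}}
\;\ge\;\max_{\by\in A_j}\Big(\by^\top\bar\balpha_j-\beta\|\by\|_{\oV_j^{-1}}\Big),
\]
where $\beta=2R\sqrt{14\log(2K(1+\log_2T)/\delta)}+C$.

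\begin{theorem}\label{thm:elim}
With probability at least $1-\delta$, \SE{} satisfies
\[
R_T\le2+4\sqrt{(1+4\beta^2)\,dTL\,\min(12,\log_2T)} .
\]
\end{theorem}

This implies the bound $2+16(\beta+\frac12)\sqrt{dTL\log_2T}$ in Theorem~2 of
\citet{valko2014}.

\section{Analysis}

Theorem~\ref{thm:ucb} rests on two lemmas. The first bounds the estimation error
by the total leverage (Section~\ref{sec:conf}), and the second bounds the total
leverage by the effective dimension (Section~\ref{sec:effd}). All lemmas are
proved in full after the references. We use two classical facts.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville1939}. A nonnegative supermartingale
that starts at $1$ stays below $1/\delta$ at all times with probability at least
$1-\delta$.
\item \emph{Hadamard's inequality}. The determinant of a positive definite matrix
is at most the product of its diagonal entries. (Rescale to unit diagonal and
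apply the AM--GM inequality to the eigenvalues.)
\end{itemize}

Define the \emph{width} and the \emph{leverage} of round $t$ as
\[
w_t=\|\bx_t\|_{\bV_t^{-1}},\qquad h_t=\bx_t^\top\bV_{t+1}^{-1}\bx_t .
\]
The matrix $\bV_{t+1}\bV_t^{-1}=\bI+\bx_t\bx_t^\top\bV_t^{-1}$ has determinant
$1+w_t^2$ and maps $\bx_t$ to $(1+w_t^2)\bx_t$. Multiplying the latter relation
by $\bx_t^\top\bV_{t+1}^{-1}$ gives $w_t^2=(1+w_t^2)h_t$. Therefore:
\begin{equation}\label{eq:h}
h_t=\frac{w_t^2}{1+w_t^2}=1-\frac{|\bV_t|}{|\bV_{t+1}|}\in[0,1).
\end{equation}

\subsection{Confidence ellipsoid}\label{sec:conf}

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, simultaneously for all $t$:
\[
\|\hat\balpha_t-\balpha^*\|_{\bV_t}^2
\le C^2+2R^2\sum_{s<t}h_s+4R^2\log(1/\delta).
\]
\end{lemma}

The method of mixtures gives the smaller coefficients $R^2$ and $2R^2$, with the
larger quantity $\log(|\bV_t|/|\bLambda|)$ in place of the sum. The radius $c$ of
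\SUCB{} is already wide enough for our coefficients.

\subsection{Effective dimension}\label{sec:effd}

\begin{lemma}\label{lem:lev}
For any $n\le T$ and any $\bx_1,\dots,\bx_n\in A$, let
$\tau_i=\sum_{t=1}^n(\bx_t)_i^2$. Then:
\[
\sum_{t=1}^nh_t\le\sum_{i=1}^N\log\Big(1+\frac{\tau_i}{\lambda_i}\Big)\le2dL .
\]
\end{lemma}

\begin{remark}
\citet{valko2014} bound the determinant through their Lemma~4, which asserts that
axis-aligned vectors maximize $|\bV_t|$. This assertion fails as stated. For
$\bLambda=\mathrm{diag}(1,2)$, the two unit vectors $(\sqrt3/2,\pm1/2)$ give the
determinant $25/4$, while two axis-aligned vectors give at most $6$. The
consequence they need, their Lemma~5, is true by Hadamard's inequality.
\end{remark}

\subsection{Cumulative regret of \SUCB}

\begin{proof}[Proof of Theorem~\ref{thm:ucb}]
By Lemmas~\ref{lem:conf} and~\ref{lem:lev}, with probability at least $1-\delta$,
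every $t\le T$ satisfies
\[
\|\hat\balpha_t-\balpha^*\|_{\bV_t}^2\le C^2+4R^2\big(dL+\log(1/\delta)\big)\le c^2 .
\]
On this event, the Cauchy--Schwarz inequality gives
$|\bx^\top(\hat\balpha_t-\balpha^*)|\le c\|\bx\|_{\bV_t^{-1}}$ for every $\bx$.
By the choice of $\bx_t$:
\[
\bx_*^\top\balpha^*
\le\bx_*^\top\hat\balpha_t+c\|\bx_*\|_{\bV_t^{-1}}
\le\bx_t^\top\hat\balpha_t+cw_t
\le\bx_t^\top\balpha^*+2cw_t .
\]
Thus $\rho_t^2\le4c^2w_t^2$. Also $\rho_t^2w_t^2\le4w_t^2$, because $\rho_t\le2$.
We add these two inequalities and divide by $1+w_t^2$:
\begin{equation}\label{eq:rho}
\rho_t^2\le4(1+c^2)\,h_t .
\end{equation}
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:lev},
$R_T^2\le T\sum_t\rho_t^2\le8(1+c^2)\,dTL$.
\end{proof}

\begin{remark}
Let $\Gamma$ be any deterministic upper bound on the middle sum in
Lemma~\ref{lem:lev}. The same proof gives $R_T\le2\sqrt{(1+c^2)T\Gamma}$ for any
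radius $c\ge\sqrt{C^2+2R^2\Gamma+4R^2\log(1/\delta)}$. It therefore also applies
to the refined effective dimension of \citet{kocak2020}, which is defined through
the maximum of that sum.
\end{remark}

\subsection{Cumulative regret of \SE}

Within a phase, the pulled arms do not depend on the rewards of that phase. As in
\citet{valko2014}, a scalar tail bound then takes the place of
Lemma~\ref{lem:conf}.

\begin{lemma}\label{lem:phase}
With probability at least $1-\delta$, for all $j\le J$ and all $\bx\in A$:
\[
|\bx^\top(\bar\balpha_j-\balpha^*)|\le\beta\|\bx\|_{\oV_j^{-1}} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
On the event of Lemma~\ref{lem:phase}, the arm $\bx_*$ is never eliminated. Fix
$j<J$ and $\bx\in A_{j+1}$, and let $\Delta=(\bx_*-\bx)^\top\balpha^*\in[0,2]$.
For every round $s$ of phase $j$:
\[
\Delta\le2\beta\big(\|\bx_*\|_{\oV_j^{-1}}+\|\bx\|_{\oV_j^{-1}}\big)\le4\beta w_s .
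\]
The first inequality combines Lemma~\ref{lem:phase} with the elimination rule.
The second holds because $\oV_j\succeq\bV_s$ and $\bx_s$ is the widest arm of
$A_j$. As in \eqref{eq:rho}, we get $\Delta^2\le4(1+4\beta^2)h_s$. We sum over
the $2^{j-1}$ rounds of phase $j$ and apply Lemma~\ref{lem:lev} to that phase:
\[
2^j\Delta^2\le B,\qquad\text{where}\quad B=16(1+4\beta^2)\,dL .
\]
Phase $j+1$ has $m_j\le2^j$ rounds, so its regret is at most $\sqrt{Bm_j}$. The
first phase is a single round. Hence
$R_T\le2+\sqrt B\sum_{j=1}^{J-1}\sqrt{m_j}$. By the Cauchy--Schwarz inequality,
the last sum is at most $\sqrt{T\log_2T}$. Summing geometrically, as is usual for
phased elimination \citep[Chapter~22]{lattimore2020}, it is also at most
$\sum_{j=1}^{J-1}2^{j/2}\le(2+\sqrt2)\sqrt T\le\sqrt{12T}$.
\end{proof}

\section{Conclusion}

We proved the regret bound of \SUCB{} by showing that the estimation error and
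the regret are both controlled by the total leverage, which is at most
$2d\log(1+T/\lambda)$. The probabilistic part consists of one identity, two
scalar moment bounds, and Ville's inequality. It makes no use of the graph or of
the diagonal form of $\bLambda$, so it applies to linear bandits with any
positive definite regularizer.

\section*{Supplementary Material}

\subsection*{Confidence ellipsoid}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Let $\bu_t=\hat\balpha_t-\balpha^*$, $Z_t=\|\bu_t\|_{\bV_t}^2$, and
$e_t=\bx_t^\top\bu_t$. Then $Z_1=\|\balpha^*\|_\bLambda^2\le C^2$, and both $e_t$
and $h_t$ are $\cF_{t-1}$-measurable. By \eqref{eq:rls},
$\bV_{t+1}(\hat\balpha_{t+1}-\hat\balpha_t)=(r_t-\bx_t^\top\hat\balpha_t)\bx_t$,
that is, $\bu_{t+1}=\bu_t+(\eps_t-e_t)\bV_{t+1}^{-1}\bx_t$. We expand the square
in the norm of $\bV_{t+1}$:
\begin{align}
Z_{t+1}&=(Z_t+e_t^2)+2e_t(\eps_t-e_t)+h_t(\eps_t-e_t)^2\nonumber\\
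&=Z_t+h_t\,\eps_t^2+(1-h_t)(2e_t\eps_t-e_t^2).\label{eq:key}
\end{align}
If $R=0$, the noise vanishes and $Z_t$ does not increase, which proves the claim.
Otherwise, let $\eta=1/(4R^2)$ and let $g$ be an independent standard normal
scalar. By \eqref{eq:subg}:
\begin{align*}
\E_t\exp(\eta\eps_t^2)&=\E_g\E_t\exp\big(\sqrt{2\eta}\,g\,\eps_t\big)
\le\E_g\exp(g^2/4)=\sqrt2,\\
\E_t\exp\big(\eta(2e_t\eps_t-e_t^2)\big)&\le\exp\big(2\eta^2R^2e_t^2-\eta e_t^2\big)\le1 .
\end{align*}
The first line is the textbook bound on the square of a sub-Gaussian variable
\citep[Theorem~2.6]{wainwright2019}. Since $h_t\in[0,1)$ and the exponential is
convex, \eqref{eq:key} gives
\[
\E_t\exp\big(\eta(Z_{t+1}-Z_t)\big)\le\sqrt2\,h_t+(1-h_t)\le\exp(h_t/2).
\]
Thus $M_t=\exp\big(\eta(Z_{t+1}-Z_1)-\frac12\sum_{s\le t}h_s\big)$ is a
nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability
at least $1-\delta$, we have $\log M_t\le\log(1/\delta)$ for all $t$. Multiplying
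by $4R^2$ gives the claim.
\end{proof}

\subsection*{Effective dimension}

\begin{proof}[Proof of Lemma~\ref{lem:lev}]
By \eqref{eq:h}, $h_t\le-\log(1-h_t)=\log(|\bV_{t+1}|/|\bV_t|)$. The diagonal
entries of $\bV_{n+1}$ are $\lambda_i+\tau_i$, so telescoping and Hadamard's
inequality give
\[
\sum_{t=1}^nh_t\le\log\frac{|\bV_{n+1}|}{|\bLambda|}
\le\sum_{i=1}^N\log\Big(1+\frac{\tau_i}{\lambda_i}\Big).
\]
Since $\sum_i\tau_i=\sum_t\|\bx_t\|_2^2\le T$, each of the first $d$ terms is at
most $L$. For $i>d$, Definition~\ref{def:d} gives
$\lambda_i\ge\lambda_{d+1}>T/(dL)$, so the $i$-th term is at most
$\tau_i/\lambda_i\le\tau_i\,dL/T$. These remaining terms sum to at most $dL$.
\end{proof}

\subsection*{\SE}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Fix $j$ and $\bx$, and condition on the history before phase $j$. This fixes the
arms $\bx_s$ pulled in the phase, and hence the numbers
$a_s=\bx^\top\oV_j^{-1}\bx_s$. By \eqref{eq:rls}, with sums over the phase:
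\[
\bx^\top(\bar\balpha_j-\balpha^*)=\sum_sa_s\eps_s-\bx^\top\oV_j^{-1}\bLambda\balpha^* .
\]
Write $\sigma=\|\bx\|_{\oV_j^{-1}}$. Since $\oV_j\succeq\bLambda$, the last term is
at most $\sigma\|\bLambda\balpha^*\|_{\oV_j^{-1}}\le\sigma C$ in absolute value.
Moreover,
$\sum_sa_s^2=\bx^\top\oV_j^{-1}(\oV_j-\bLambda)\oV_j^{-1}\bx\le\sigma^2$, so
iterating \eqref{eq:subg} shows that $\sum_sa_s\eps_s$ is $R\sigma$-sub-Gaussian.
By the Chernoff bound, its absolute value exceeds
$R\sigma\sqrt{2\log(2KJ/\delta)}$ with probability at most $\delta/(KJ)$. A union
bound over the $KJ$ pairs $(j,\bx)$ finishes the proof, because
$R\sqrt{2\log(2KJ/\delta)}+C\le\beta$.
\end{proof}

\end{document}
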